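\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\LR}{L_{\mathrm{RNML}}}

\begin{document}
\title{A Short Consistency Proof For the Renormalized Normalized Maximum
Likelihood Criterion on Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The renormalized normalized maximum likelihood (RNML) metric scores Gaussian
networks without hyperparameters. Alipourfard and Gao stated that, among the
structures consistent with a given ordering, it asymptotically prefers the
minimal I-map. We give a short, self-contained proof, with almost sure
convergence. One inequality, obtained by completing a square, handles both
superfluous and missing arcs. No auxiliary network, consistency theorem for BIC,
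or limit theory for fitted coefficients is needed. The original statement
overlooks one exception: it is false for competitors that only add arcs into
root nodes of mean zero. We show that the minimal I-map beats every other
competitor with probability tending to one.
\end{abstract}

\section{Introduction}
A Bayesian network represents a joint distribution by a directed acyclic graph
and a conditional distribution for each node given its parents \citep{pearl}.
Score based methods estimate the graph by optimizing a scoring metric. A basic
requirement on the metric is consistency: with enough data, it should prefer the
smallest structure able to represent the generating distribution.

\citet{ag} carried the RNML code of \citet{rissanen} from linear regression to
Gaussian networks. Their Theorem~1 asserts its consistency for a fixed ordering
of the variables. Their argument first treats the networks that contain all the
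true arcs, and reaches the others by forming a union network and deleting
parents from it. The argument is incomplete. It treats the fitted residual
variances of two I-maps as equal, although their difference enters the score
multiplied by the sample size. It also discards the term that measures the
fitted signal, and this term can cancel the penalty for an extra arc. We know of
no complete proof of the theorem in the literature.

For related metrics, the usual proof has two stages. The first reduces the metric
to BIC. \citet{silander} do this for a normalized maximum likelihood score on
discrete networks. Closest to our problem, \citet{hutter} and \citet{tran} do it
for the loss rank criterion in regression, which nearly coincides with the local
RNML score. Tran assumes that the fitted signal of every candidate stays away
from zero. In a network this fails whenever a node of mean zero is given no
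parents.

The second stage is the consistency of BIC itself
\citep{nishii,haughton,raowu}, where overfitting and underfitting are normally
analyzed separately. For example, the almost sure argument of \citet{suzuki} for
random regressors diagonalizes differences of projection matrices. It uses the
law of the iterated logarithm against overfitting, and the strong consistency of
least squares together with an intermediate model against underfitting.

In this paper, we replace both stages by a direct estimate. We compare every
candidate with the true noise, through a lower bound on the squared error that
holds for all coefficient vectors at once. Consequently the candidates need not
be nested, and their fitted coefficients are never computed. The tools are
standard. Expanding the squared error around the true coefficients is the device
behind the ``basic inequality'' of least squares theory \citep{bvdg}, and the
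bound on the fitted signal by the squared sample mean appears in \citet{tran}.
From probability we use only the strong law of large numbers, the
Borel--Cantelli lemma and Doob's inequality \citep{durrett}.

Section~2 fixes the notation for Gaussian networks, and Section~3 recalls the
metric. Section~4 contains the whole consistency proof. Section~5 shows that the
cases left out of it are exceptions to the original statement itself.

\section{Gaussian Networks}
Let $X_m=\{x_1,\dots,x_m\}$ be indexed according to an ordering $T$. As in
\citet{ag}, the joint distribution $\rho$ is Gaussian with a nonsingular
covariance matrix, and the constant $x_0=1$ belongs to every parent set. A
structure consistent with $T$ thus assigns to each node $x_i$ an index set $A$
with $0\in A\subseteq\{0,\dots,i-1\}$.

We work with one node at a time and suppress the index $i$ where possible. With
$z=(x_0,\dots,x_{i-1})^\top$, we have
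\begin{equation}\label{model}
x_i=\beta^\top z+\varepsilon,
\end{equation}
where $\varepsilon$ is normal with mean zero and variance $\tau>0$, and is
independent of $z$. The matrix $\E zz^\top$ is positive definite. The
conditional law of $x_i$ given $z$ depends only on the coordinates in $A$
exactly when $A$ contains
\[
S=\{0\}\cup\{j:\beta_j\neq0\}.
\]
The sets $S$ therefore form the minimal I-map $B_s$ of $\rho$ for $T$. We call
$x_i$ a \emph{null node} if $\beta=0$, that is, if $x_i$ is a root of $B_s$ and
has mean zero.

\section{Renormalized Normalized Maximum Likelihood}
Let $y^n$ consist of the first $n>m$ terms of a sequence of independent draws
from $\rho$, and write $\av{\cdot}$ for the average over this sample. The
residual variance and the fitted signal of a parent set $A$ are
\[
\hat\tau_A=\min_{b:\ b_j=0\text{ for }j\notin A}\av{(x_i-b^\top z)^2},
\qquad
\hat R_A=\av{x_i^2}-\hat\tau_A .
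\]
By Pythagoras' theorem, $\hat R_A$ is the mean square of the fitted values,
which is how \citet{ag} define it. Enlarging $A$ cannot decrease $\hat R_A$, and
$\hat R_{\{0\}}=\av{x_i}^2$.

The description length $\LR$ of a structure is half the sum, over its nodes, of
the local scores
\begin{equation}\label{score}
\ell(A)=(n-k)\ln\hat\tau_A+k\ln\hat R_A+c_n(k),\qquad k=|A|,
\end{equation}
where $c_n(k)=-2\ln\Gamma(\frac k2)-2\ln\Gamma(\frac{n-k}2)$. \citet{ag} also
give a Stirling form of the metric, which is the sum of the scores \eqref{score}
with $c_n(k)=-(n-k-1)\ln(n-k)-(k-1)\ln k$. All we need about these constants is
that, for fixed $k$,
\begin{equation}\label{penalty}
c_n(k+1)-c_n(k)=\ln n+O(1).
\end{equation}
For the exact form this follows from $\Gamma(t+\frac12)/\Gamma(t)\sim\sqrt t$,
and for the Stirling form from $t\ln(1+1/t)\to1$, as $t\to\infty$. Our results
therefore hold for both forms.

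\section{Asymptotic Behavior}
The original theorem does not specify a mode of convergence. We prove the almost
sure version, which implies the version in probability.

\medskip\noindent\textbf{Theorem 1.}
Let $B_s$ be the minimal I-map of $\rho$ for $T$, and let $B_{s'}\neq B_s$ be
consistent with $T$. Suppose that none of $x_2,\dots,x_m$ is null or, more
generally, that the two structures agree at every null node. Then, with
probability one,
\[
\LR(B_{s'},y^n)-\LR(B_s,y^n)\longrightarrow+\infty .
\]
Since there are finitely many structures, almost surely
$\LR(B_s,y^n)<\LR(B_{s'},y^n)$ for all such $B_{s'}$ simultaneously, once $n$ is
large enough.

\medskip\noindent\textbf{Proof.}
The score is a sum over nodes. It suffices to fix a node with $\beta\neq0$ and a
parent set $A\neq S$, and to show that $\ell(A)-\ell(S)\to+\infty$ almost surely.

\emph{Sample averages.} Put $g=\av{\varepsilon z}$, and choose $\lambda>0$ with
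$2\lambda$ smaller than the least eigenvalue of $\E zz^\top$. Almost surely, for
large $n$,
\begin{equation}\label{averages}
\av{zz^\top}\succeq2\lambda I,\qquad
|\av{x_i}|\ge n^{-3},\qquad
\|g\|^2=o\Big(\frac{\ln n}{n}\Big).
\end{equation}
The first claim follows from the strong law. The second follows from the
Borel--Cantelli lemma: $x_i$ has a bounded density, so conditioning on all but
one observation gives $\Pr(|\av{x_i}|<n^{-3})=O(n^{-2})$. For the third, each
coordinate $W_n$ of $ng$ is a sum of $n$ i.i.d.\ centered variables with a
finite fourth moment. Doob's inequality gives
$\E\max_{n\le N}W_n^4\le(4/3)^4\,\E W_N^4=O(N^2)$. Hence the series
$\sum_{r\ge1}(r2^r)^{-2}\max_{n\le2^r}W_n^4$ has finite expectation, and its
terms tend to zero almost surely. Taking $2^{r-1}<n\le2^r$ yields
$W_n^2=o(n\ln n)$.

From now on, fix a sample path on which \eqref{averages} holds and on which
$\av{\varepsilon^2}$ and $\av{x_i^2}$ converge to their expectations.

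\emph{The inequality.} Let $b$ vanish outside $A$, and put $d=b-\beta$. Since
$2d^\top g\le\lambda\|d\|^2+\|g\|^2/\lambda$,
\[
\av{(x_i-b^\top z)^2}
=\av{\varepsilon^2}-2d^\top g+d^\top\av{zz^\top}d
\ \ge\ \av{\varepsilon^2}+\lambda\|d\|^2-\|g\|^2/\lambda .
\]
We have $d_j=-\beta_j$ outside $A$, so minimizing over $b$ gives
\begin{equation}\label{key}
\hat\tau_A\ \ge\ \av{\varepsilon^2}+\lambda\sum_{j\notin A}\beta_j^2
-o\Big(\frac{\ln n}{n}\Big).
\end{equation}
This holds for every parent set, including $S$, while the choice $b=\beta$ shows
that $\hat\tau_S\le\av{\varepsilon^2}$. Thus $\hat\tau_S\to\tau>0$ and
$\hat R_S\to\E(\beta^\top z)^2>0$. Their logarithms are bounded, and so
\eqref{score} and \eqref{penalty} give
\begin{equation}\label{difference}
\ell(A)-\ell(S)=(n-k)\ln\frac{\hat\tau_A}{\hat\tau_S}
+k\ln\frac{\hat R_A}{\hat R_S}+(k-|S|)\ln n+O(1).
\end{equation}

\emph{Superfluous parents only.} Let $A\supsetneq S$. By \eqref{key},
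$\hat\tau_A/\hat\tau_S\ge1-o(\ln n/n)$, so the first term of \eqref{difference}
is at least $-o(\ln n)$. The second term is nonnegative, and the third is at
least $\ln n$.

\emph{A missing parent.} Let $j\in S\setminus A$, so that $\beta_j\ne0$. By
\eqref{key}, $\liminf\hat\tau_A/\hat\tau_S\ge1+\lambda\beta_j^2/\tau>1$, so the
first term grows at least linearly in $n$. The other terms are at least
$-O(\ln n)$, because $\hat R_A\ge\av{x_i}^2\ge n^{-6}$.

In both cases $\ell(A)-\ell(S)\to+\infty$. \hfill$\square$

\section{Necessity of the Assumptions}
Nothing in this section is used in the proof above. We show here that the
assumptions of Theorem~1 cannot be dropped.

\subsection{Null Nodes}
The statement of \citet{ag} makes no exception for null nodes. At such a node,
however, the fitted signal has order $1/n$, and the term $k\ln\hat R_A$ cancels
the penalty \eqref{penalty}. A similar failure under the null model is known for
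empirical Bayes $g$-priors in regression \citep{liang}. The next theorem decides
the original claim for every Gaussian $\rho$ and every competitor.

\medskip\noindent\textbf{Theorem 2.}
Let $B_s$ be the minimal I-map of $\rho$ for $T$, and let $B_{s'}\neq B_s$ be
consistent with $T$. Then
\[
\Pr\big(\LR(B_s,y^n)<\LR(B_{s'},y^n)\big)\longrightarrow1
\]
if and only if the two structures differ at some node that is not null.

\medskip\noindent\textbf{Proof.}
Consider a null node, so that $x_i=\varepsilon$ and $S=\{0\}$, and a parent set
$A$ with $k\ge2$. Condition on the data columns of $x_1,\dots,x_{i-1}$. Choose an
orthonormal basis of $\mathbb R^n$ whose first vector is constant and whose
first $k$ vectors span the columns in $A$. In this basis the column of
$x_i/\sqrt\tau$ has independent standard normal coordinates. Therefore
\[
(\hat R_S,\ \hat R_A,\ \hat\tau_S,\ \hat\tau_A)
=\frac{\tau}{n}\,(U,\ U+V,\ Q+V,\ Q),
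\]
where $U$, $V$ and $Q$ are chi-squared with $1$, $k-1$ and $n-k$ degrees of
freedom, independent of each other and of the earlier columns. The deterministic
sequence $a_n=c_n(k)-c_n(1)-(k-1)\ln n$ is bounded by \eqref{penalty}, and
$Q/n\to1$ in probability. Substituting in \eqref{score}, we get
\begin{align*}
\ell(A)-\ell(S)
&=-(n-1)\ln\Big(1+\frac VQ\Big)-(k-1)\ln\frac Qn+k\ln(U+V)-\ln U+a_n\\
&=-V+k\ln(U+V)-\ln U+a_n+o_P(1).
\end{align*}
The law of $(U,V)$ does not depend on $n$, so this difference is bounded in
probability. For large $n$ it is also negative with probability bounded away
from zero, as one sees on the event $\{1\le U\le2,\ V\ge v\}$ for a large
constant $v$.

If the structures differ at a node that is not null, each such node contributes
a term tending to $+\infty$ by Theorem~1, and the null nodes cannot offset it.
Suppose instead that they differ only at null nodes. The contributions of these
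nodes are independent, because each is independent of all earlier columns. Hence
they are all negative with probability bounded away from zero.
\hfill$\square$

\medskip
For instance, if $x_1$ and $x_2$ are independent standard normal variables, the
probability that RNML prefers the arc $x_1\to x_2$ to the empty graph does not
tend to zero. The simulations of \citet{ag} draw all means from $[0.1,1]$, so
they contain no null nodes.

\subsection{Non-Gaussian Distributions}
Let $\rho$ be any distribution with a nonsingular covariance matrix, bounded
marginal densities and finite eighth moments. Define $\beta$ in \eqref{model} by
population least squares, so that $\E\varepsilon z=0$, and put
$\tau=\E\varepsilon^2$. The proof of Theorem~1 applies word for word, with $B_s$
taken to be the structure formed by the sets $S$. The theorem thus extends to
every such $\rho$ for which this structure is the minimal I-map.

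It does not extend to arbitrary distributions. Let $x_1$ and $u$ be independent
and uniform on $[1,2]$ and $[-1,1]$ respectively, and put $x_2=1+x_1u$. The
variables $x_1$ and $x_2$ are dependent, so the minimal I-map contains the arc
$x_1\to x_2$. Yet $\beta=(1,0)^\top$ at $x_2$, so almost surely RNML prefers the
empty graph for all large $n$.

\section{Conclusion}
We derived the strong consistency of the RNML metric, in its exact and Stirling
forms, from the single inequality \eqref{key}. It shows that superfluous parents
improve the fit by $o(\ln n)$, against a penalty of order $\ln n$, while a
missing parent costs order $n$. For Gaussian data, consistency in probability
fails only against competitors that do nothing but add arcs into null nodes.

The same inequality also gives the strong consistency of BIC and of the
three-part code of \citet{ag} for a fixed ordering. Their scores have no fitted
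signal term, so null nodes are no exception for them.

\end{document}
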